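# A Short Proof of Finiteness for the Shectman–Sahinidis Algorithm When Ties Replace the Incumbent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shectman and Sahinidis proposed a rectangular branch-and-bound algorithm for minimizing a separable concave function over a polytope exactly, in finitely many iterations. This paper gives a short, self-contained proof of their finiteness theorem. The proof compares the objective with its secant relaxation at the vertices of the original polytope. It requires neither continuity of the objective nor isolated minimizers. As in the original proof, a relaxation solution that ties the incumbent replaces it. We show that this convention matters: with the strict update printed in the original pseudocode, the algorithm runs forever on a problem in two variables. Our proof also covers the strict update when all global minimizers agree in the nonlinear variables.

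**Key words:** Concave minimization, branch-and-bound, finite termination, secant relaxation.

## 1. Introduction

The problem under study is the separable concave program

$$\text{(SCP):}\qquad \min\ f(x)=\sum_{j=1}^n f_j(x_j)\quad\text{subject to}\quad x\in P=D\cap C .$$

Here $D\subseteq\mathbb R^n$ is a polyhedron, $C=\prod_j C_j$ is a product of closed intervals, and $P$ is nonempty and bounded. Each $f_j$ is real-valued and concave on $C_j$. It may jump or have infinite slope at an endpoint, so fixed charges are included. Let $V$ be the finite set of vertices of $P$. By concavity, the minimum value $f^\star$ is attained in $V$.

Rectangular branch-and-bound for SCP goes back to Falk and Soland [4]. Soland [9] obtained a finite method by minimizing each secant relaxation over all of $P$, at the price of weaker bounds. Shectman and Sahinidis kept the stronger bounds and obtained finiteness from the branching rule, first for isolated minimizers [7] and then in general [8, Theorem 1]. Finiteness results for other procedures appear in Benson and Sayin [2], Al-Khayyal and Sherali [1], Locatelli and Thoai [5], and Brun and Sun [3]. We know of no earlier simplification of the proof in [8].

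Our contribution is such a simplification. The plan is that of [8]: along an infinite path of boxes, the linear program eventually finds a global minimizer, and cuts through that point then close the gap. Two steps become much shorter.

- A rounding argument (Lemma 2) replaces the consistency analysis of [8, Lemmas 2–3], including its separate case for discontinuous functions.
- One identity, averaged over $V$ (Lemma 3), replaces the analysis of feasible directions and slopes in [8, Lemmas 4–6].

The coordinatewise comparison in Lemma 3 is inequality (9) of [8] in another form, and here it follows from the sign of the gap alone. The idea of evaluating the secants at the vertices of the whole polytope is Soland's [9]. No result of these papers is assumed.

The statement of the theorem needs one clarification. The proof in [8] takes each global minimizer found by a relaxation to become the incumbent, whereas the pseudocode changes the incumbent only on strict improvement. With the convention of the proof, we establish the theorem for every instance of SCP. With that of the pseudocode, the unrestricted statement is false (Example 1), and we establish it when the global minimizers agree in the nonlinear variables.

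Section 2 states the algorithm and Section 3 proves finiteness. Section 4 gives the example and treats other branching rules.

## 2. Algorithm

### 2.1. Outline of Algorithm

The algorithm maintains a list $\mathcal S$ of boxes, each labeled with a lower bound inherited from its parent. It also maintains an incumbent $\tilde x$ of value $U$. Arithmetic is exact. The operations in italics are described in the following subsections.

ALGORITHM 1 (Shectman and Sahinidis [8]).

**Initialization.** Fix an integer $N\ge2$. *Preprocess* to obtain a box $B^0$, with level $0$ and label $-\infty$. Set $\mathcal S\leftarrow\{B^0\}$ and $U\leftarrow+\infty$.

**While** $\mathcal S\neq\emptyset$:

> **Step 1.** *Select* a box $B$ of least label and remove it from $\mathcal S$.
>
> **Step 2.** *Bound* $B$, obtaining a value $\beta$ and, if $P\cap B\ne\emptyset$, a point $\omega$. In that case, if $f(\omega)\le U$, set $\tilde x\leftarrow\omega$ and $U\leftarrow f(\omega)$. Delete from $\mathcal S$ all boxes with label at least $U$.
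>
> **Step 3.** If $\beta<U$, *branch* on $B$. Add both children to $\mathcal S$, with label $\beta$ and level one greater than that of $B$.

**Return** $\tilde x$.

We call the test $f(\omega)\le U$ the *weak update*. The *strict update* uses $f(\omega)<U$ instead. The stopping test of [8], equality of $U$ with the least lower bound, is subsumed: when it holds, the current iteration empties the list.

### 2.2. Preprocessing

Infinite variable bounds, and optionally finite ones, are replaced by the extreme values of the variables over $P$. The result is a compact box $B^0$ with $P\subseteq B^0\subseteq C$.

### 2.3. Bounding

Let $B=\prod_j B_j$ be a box produced by the algorithm, with edges $B_j=[l_j,u_j]$. Let $g_j$ be the affine function that agrees with $f_j$ at $l_j$ and $u_j$. Cuts are made only at interior points of edges, so $l_j=u_j$ occurs only if $B_j^0$ is a point. In that case we take $g_j$ constant. Put

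$$g(x)=\sum_j g_j(x_j),\qquad e_j=f_j-g_j,\qquad J(B)=\{j: f_j\text{ is not affine on }B_j\}.$$

OPERATION 1. BOUNDING.

> Let $\omega$ be any minimizer of $g$ over $P\cap B$, and set $\beta=g(\omega)$. If $P\cap B=\emptyset$, set $\beta=+\infty$.

In [8], $\omega$ is a basic solution, but the finiteness proof will not need this.

The *gap* $e_j$ is concave on all of $B_j^0$ and vanishes at $l_j$ and $u_j$. Its sign is therefore as follows.

- **(G1)** On $B_j$ we have $e_j\ge0$, and $e_j\equiv0$ there if $j\notin J(B)$.
- **(G2)** On $B_j^0\setminus B_j$ we have $e_j\le0$, and $e_j<0$ there if $j\in J(B)$.

Property (G1) is immediate. For (G2), take $s\in B^0_j\setminus B_j$ and $t$ interior to $B_j$. One endpoint of $B_j$ equals $\lambda s+(1-\lambda)t$ with $0<\lambda<1$, so $\lambda e_j(s)\le-(1-\lambda)e_j(t)\le0$. If $j\in J(B)$, we can choose $t$ with $e_j(t)>0$.

### 2.4. Selection

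By (G1), a box containing a global minimizer has label and bound at most $f^\star$. As long as $U>f^\star$, such a box therefore remains on the list or is replaced by a child of the same kind. Hence the algorithm can stop only with $U=f^\star$.

Moreover, *every selected box has label at most $f^\star$*. If $U>f^\star$, this follows from the preceding paragraph and the choice of a least label. If $U=f^\star$, it holds because all labels on the list are below $U$.

### 2.5. Branching

A box is split only if $g(\omega)<U\le f(\omega)$. For every box that is split, then,

$$\max_j e_j(\omega_j)>0, \tag{1}$$

and in particular $J(B)\ne\emptyset$.

OPERATION 2. PARTITIONING RULE.

> If $N$ divides the level of $B$, bisect a longest edge among those indexed by $J(B)$.
>
> Otherwise, choose $j'\in J(B)$ maximizing $e_j(\omega_j)$. If $\tilde x\in B$ and $l_{j'}<\tilde x_{j'}<u_{j'}$, cut edge $j'$ at $\tilde x_{j'}$. If not, bisect edge $j'$.

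## 3. Convergence and Finiteness

Suppose that the algorithm, with either update, does not stop. Its binary tree of boxes is then infinite, and so contains an infinite path $B^0\supset B^1\supset\cdots$. A superscript $q$ marks the data of $B^q$, which has level $q$. Every box on the path is selected and split. Since $B^{q+1}$ is selected with label $g^q(\omega^q)$, Section 2.4 gives

$$g^q(\omega^q)\le f^\star\qquad\text{for all }q. \tag{2}$$

The three lemmas concern this path.

LEMMA 1 (exhaustiveness). *There is a set $J$ such that $J(B^q)=J$ for all large $q$, and $u_j^q-l_j^q\to0$ for every $j\in J$.*

*Proof.* The finite sets $J(B^q)$ decrease, so they stabilize. Some edge is bisected as a longest nonlinear edge at infinitely many levels. Its length tends to zero, and at those levels it bounds the lengths of all edges indexed by $J$. Since lengths never increase, the claim follows. □

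LEMMA 2 (convergence). *Some global minimizer $z$ lies in every $B^q$.*

*Proof.* Let $z$ be a cluster point of $(\omega^q)$. It lies in each of the nested compact sets $P\cap B^q$.

For large $q$, form $y^q$ from $\omega^q$ by moving each coordinate $j\in J$ to an endpoint of $B^q_j$ at which $g_j^q$ is least. All gaps vanish at $y^q$, so by (2),

$$f(y^q)=g^q(y^q)\le g^q(\omega^q)\le f^\star .$$

By Lemma 1, $z$ is also a cluster point of $(y^q)$.

Let $\varphi_j$ be the piecewise linear interpolant of $f_j$ at $l_j^0$, $z_j$ and $u_j^0$. The function $\varphi(x)=\sum_j\varphi_j(x_j)$ is continuous, and $\varphi\le f$ on $B^0$ by concavity. Thus $\varphi(y^q)\le f^\star$, and in the limit $f(z)=\varphi(z)\le f^\star$. □

The last paragraph of this proof verifies, for separable functions, the classical lower semicontinuity of a concave function on a polytope [6, Theorem 10.2].

LEMMA 3 (identification). *For all large $q$, the point $\omega^q$ is a global minimizer, and $\omega_j^q=z_j$ for every $j\in J$.*

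*Proof.* For $j\in J$ the edges $B_j^q$ shrink to $z_j$, and $V$ is finite. So for all large $q$ we have $J(B^q)=J$ and

$$v_j=z_j\quad\text{or}\quad v_j\notin B_j^q\qquad(v\in V,\ j\in J).$$

Fix such a $q$ and drop the superscript. For each $v\in V$,

$$g(v)-g(z)=\big[f(v)-f(z)\big]+\sum_{j=1}^n\big[e_j(z_j)-e_j(v_j)\big]. \tag{3}$$

The first bracket is nonnegative because $z$ is a global minimizer. The others are nonnegative by (G1) and (G2):

- If $j\notin J$, then $e_j(v_j)\le0=e_j(z_j)$.
- If $j\in J$, then either $v_j=z_j$ or $e_j(v_j)<0\le e_j(z_j)$.

Hence $g(v)\ge g(z)$, with equality only if $v$ agrees with $z$ on $J$.

Now write $\omega$ as a convex combination of points of $V$. The function $g$ is affine, and $g(\omega)\le g(z)$ because $z\in P\cap B$. Every vertex of positive weight must therefore satisfy $g(v)=g(z)$. It follows that $\omega$ agrees with $z$ on $J$. The gaps with $j\notin J$ vanish on $B$, so $f(\omega)-f(z)=g(\omega)-g(z)\le0$. □

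THEOREM 1. *Algorithm 1 stops after finitely many iterations with a global minimizer of SCP in each of the following cases:*

*(a) the weak update is used;*

*(b) the strict update is used, and all global minimizers agree in the coordinates $j\in J(B^0)$.*

*Proof.* By Section 2.4, it suffices to rule out an infinite path. Take $q$ large enough for Lemmas 1 and 3, and not divisible by $N$.

When $B^q$ is split, the incumbent lies in $B^q$ and agrees with $z$ on $J$. In case (a), this holds because Lemma 3 makes $\tilde x=\omega^q$. In case (b), Lemma 3 gives $U=f^\star$, so $\tilde x$ agrees with $z$ on $J(B^0)$, and no other coordinates are ever cut.

By (1) and Lemma 3, the chosen index $j'\in J$ satisfies $e^q_{j'}(z_{j'})=e^q_{j'}(\omega^q_{j'})>0$. Thus $\tilde x_{j'}=z_{j'}$ is interior to $B^q_{j'}$, and Operation 2 cuts there. From then on, $z_{j'}$ is never interior to edge $j'$ along the path.

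This can happen at most once for each of the $n$ coordinates. Since $N\ge2$, there are infinitely many such $q$, a contradiction. □

## 4. Discussion of Related Algorithms

We first show that the additional hypothesis in Theorem 1(b) cannot simply be dropped.

EXAMPLE 1. Consider

$$\min\ x_2-x_1^2\quad\text{subject to}\quad 7x_1-x_2\le7,\quad -7x_1-x_2\le7,\quad x\in C=[-5,5]\times[0,28].$$

The vertices of $P$ are $(\pm1,0)$, of value $f^\star=-1$, and $(\pm5,28)$, of value $3$. The box $C$ is the smallest one containing $P$, so preprocessing leaves it unchanged.

Run the algorithm with the strict update, basic LP solutions and any $N\ge2$. At the root, $g(x)=x_2-25$, and the basic optimal solutions are $(\pm1,0)$. By symmetry, assume that $\omega=(-1,0)$. This point becomes the incumbent and is never replaced.

The root is bisected at $x_1=0$. No box in the right half contains the incumbent, so every cut there bisects the first edge. The endpoints $l_1,u_1$ of such a box have the form $5m/2^r$ with integers $m,r\ge0$, and hence differ from $1$. If the box contains $(1,0)$, then

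$$\beta\le g(1,0)=-1-(1-l_1)(u_1-1)<-1=U .$$

After every iteration, the list therefore holds a box that contains $(1,0)$ and has label below $U$. The algorithm never stops.

Next, observe that Lemmas 2 and 3 depend on the partitioning rule only through Lemma 1. This gives extensions of the kind described in [8, Section 4]. Consider any rule that cuts one edge at an interior point, and call it *exhaustive* if the conclusion of Lemma 1 holds on every infinite path. An *$\omega$-cut* chooses $j'$ maximizing $e_j(\omega_j)$ and cuts at $\omega_{j'}$.

COROLLARY 1. *Replace Operation 2 by an exhaustive rule. The algorithm stops after finitely many iterations with a global minimizer in each of the following cases:*

*(i) with either update, the rule makes infinitely many $\omega$-cuts on every infinite path;*

*(ii) with the weak update, the rule cuts its chosen edge $j'$ at $\tilde x_{j'}$ whenever $\tilde x\in B$ and $l_{j'}<\tilde x_{j'}<u_{j'}$.*

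*Proof.* Suppose that there is an infinite path. In case (i), by (1) and Lemma 3, every sufficiently deep $\omega$-cut turns an interior coordinate $z_{j'}$ into an endpoint. This can happen at most $n$ times.

In case (ii), Lemma 3 gives $\tilde x=\omega^q$ whenever a sufficiently deep $B^q$ is split. By exhaustiveness, each edge $j\in J$ is cut infinitely often, so $z_j$ eventually becomes one of its endpoints. All gaps then vanish at $\omega^q$, contrary to (1). □

Case (i) includes the modified Falk–Soland rule of [8, Operation 6] with $N\ge2$. That rule bisects a longest nonlinear edge at every $N$th level and makes $\omega$-cuts at the other levels.

## 5. Conclusions

The finiteness theorem rests on the fact that a secant of a concave function lies below the function between its endpoints and above it beyond them. Deep in an infinite path, identity (3) turns this fact into a comparison at every vertex of the original polytope. The comparison forces the relaxation to return a global minimizer with fixed nonlinear coordinates. When ties replace the incumbent, at most $n$ cuts through those coordinates close the gap.
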